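\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf A Short Stability Proof for an LMI Observer\\ of Lipschitz Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Abbaszadeh and Marquez on observers for Lipschitz
discrete-time systems states that two linear matrix inequalities (LMIs) imply
asymptotic stability of the estimation error, globally if the nonlinearity is
globally Lipschitz. We prove it, with an exponential rate, by evaluating each
LMI at one vector and adding the results. The same computation proves their
theorem on the admissible Lipschitz constant. For Euler models of plants with
bounded trajectories it gives practical convergence, which is semiglobal
practical in the sampling period provided the Lyapunov matrices have bounded
condition numbers. This proviso cannot simply be dropped. Finally, we show
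that the third LMI of their $H_\infty$ theorem is never feasible as printed,
and we prove the $H_\infty$ bound under a replacement that can be satisfied.
\end{abstract}

\section{Introduction}

An observer for a Lipschitz nonlinear system converges if the linear part of
its error dynamics dissipates more than the nonlinearity can supply.
Abbaszadeh and Marquez \cite{AM} express this requirement in discrete time by
two LMIs; see also \cite{AM08}. Their main result, \cite[Theorem 1]{AM}, says
that any solution of these LMIs gives a stable observer. The other three
theorems of that paper build on it. They concern the admissible Lipschitz
constant, Euler models and $H_\infty$ performance. All our comments refer to
the arXiv text \cite{AM}.

The usual way to prove such a result is to expand the increment of a quadratic
Lyapunov function, estimate the terms containing the nonlinearity, and pass
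between Lyapunov inequalities and LMIs by Schur complements. In \cite{AM}
this is combined with a long chain of singular value estimates. Other LMI
conditions for such observers can be found in \cite{ZB,CN,Mohite}. The closest
earlier work, and the shortest earlier route to the theorem that we know, is
the perturbation analysis of the discrete Lyapunov equation by Sezer and
\v{S}iljak \cite{SS} and by Kolla, Yedavalli and Farison \cite{KYF}. Remark 1
compares that route with ours.

Here the increment is never expanded. We insert the present and the next error
directly into the first LMI. The nonlinearity then occurs in a single term,
which the second LMI cancels. The idea of keeping the next state as a variable,
with the dynamics as a constraint, comes from the Finsler-lemma approach of de
Oliveira and Skelton \cite{OS}. Testing against the new iterate is also
standard in energy estimates for implicit difference schemes. Our contribution
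is the choice of the two test vectors and of the shifted Lyapunov function that
they produce. The proof relies on no cited result.

Section 2 fixes the notation. Section 3 proves Theorems 1 and 2 of \cite{AM}
in full, and a reader interested only in the main theorem can stop there.
Section 4 treats Euler models and proves Theorem 3 of \cite{AM} under an added
assumption of uniformity in the sampling period. Section 5 shows that Theorem 4
of \cite{AM} holds only vacuously and gives a replacement, followed by an
example.

\section{Estimation Framework}

We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces. The
plant and the observer are
\begin{align}
x_{k+1}&=A_dx_k+F(x_k,u_k)+v_k,\qquad y_k=C_dx_k,\label{plant}\\
\hat x_{k+1}&=A_d\hat x_k+F(\hat x_k,u_k)+L(y_k-C_d\hat x_k).\label{obs}
\end{align}
In the main theorem $v_k=0$. Later $v_k$ will be a discretization error or a
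disturbance. For some $\gamma>0$ and all admissible $u$,
\[
|F(x,u)-F(x',u)|\le\gamma|x-x'|\qquad(x,x'\in\mathcal D\subseteq\mathbb R^n).
\]
Theorems are stated for $\mathcal D=\mathbb R^n$. On a smaller region the same
estimates hold for as long as the state and its estimate remain in
$\mathcal D$; see also Remark 2.

Let $e_k=x_k-\hat x_k$ and $M=A_d-LC_d$. Within one step we write $e=e_k$,
$e_+=e_{k+1}$, $v=v_k$ and $\delta=F(x_k,u_k)-F(\hat x_k,u_k)$, so that
\begin{equation}
e_+=Me+\delta+v,\qquad|\delta|\le\gamma|e|.\label{err}
\end{equation}
Throughout, $Q>0$ is a symmetric design matrix, $q=\lambda_{\min}(Q)$ and
$\bar q=\lambda_{\max}(Q)$.

\section{Observer Convergence For Discrete-Time Systems}

Cases (a) and (b) below give Theorems 1 and 2 of \cite{AM}, respectively. The
conclusion holds at every feasible point, so it holds however far $\xi$ is
decreased in (b).

\medskip
\noindent\textbf{Theorem 1.} {\itshape Let $v_k=0$. Suppose that
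$\varepsilon>0$, $P=P^\top>0$ and $G$ satisfy
\begin{align}
\begin{bmatrix}
P-Q-\varepsilon I & A_d^\top P-C_d^\top G^\top\\
PA_d-GC_d & P
\end{bmatrix}&>0,\label{L1}\\
\begin{bmatrix}\Psi I&P\\ P&\Psi I\end{bmatrix}&>0,\label{L2}
\end{align}
where $\Psi$ is a scalar with $\eta:=q-2\gamma\Psi>0$. This condition on
$\Psi$ is automatic in each of the cases
\begin{align*}
\text{\upshape(a)}\quad&\Psi=\Psi_1:=\frac{-\bar q+\sqrt{\bar q^{\,2}+q^2/\gamma^2}}{\gamma+2},\\
\text{\upshape(b)}\quad&\Psi=\Psi_2:=\tfrac13(q\xi-\bar q),\quad\text{with }\xi>1\text{ and }\gamma\le1/\xi.
\end{align*}
Then, with $L=P^{-1}G$, the error is globally exponentially stable:
\begin{equation}
|e_k|^2\le\gamma^{-1}(1+\eta/\Psi)^{-k}\,|e_0|^2.\label{rate}
\end{equation}}

\noindent\textbf{Proof:} We keep $v$ in the computation for later use. The
lower left block of \eqref{L1} is $PM$, and $Me=e_+-\delta-v$. Evaluate the
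quadratic form of \eqref{L1} at $(e,-e_+)$ and discard $\varepsilon$. Evaluate
that of \eqref{L2} at $(\gamma e_+,-\delta)$, use $|\delta|\le\gamma|e|$ and
divide by $\gamma$. The results are
\begin{align*}
e_+^\top Pe_+&\le e^\top(P-Q)e+2e_+^\top P\delta+2e_+^\top Pv,\\
2e_+^\top P\delta&\le\gamma\Psi|e|^2+\gamma\Psi|e_+|^2 .
\end{align*}
In terms of $V(e)=e^\top(P-Q+\gamma\Psi I)e$, their sum reads
\begin{equation}
V(e_+)+e_+^\top(Q-2\gamma\Psi I)e_+\le V(e)+2e_+^\top Pv.\label{key}
\end{equation}
The two forms, at vectors $(a,0)$ and $(a,-a)$ respectively, also show that
$Q<P<\Psi I$. Since $\gamma\Psi<q$, this gives
$\gamma\Psi|e|^2\le V(e)\le\Psi|e|^2$. For $v=0$, \eqref{key} therefore yields
$(1+\eta/\Psi)V(e_+)\le V(e)$, and \eqref{rate} follows.

In case (a) the square root is at most $\bar q+q/\gamma$, so
$2\gamma\Psi_1\le2q/(\gamma+2)<q$. In case (b), $2\gamma\Psi_2<2q/3$.
$\triangle$

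\medskip
\noindent\emph{\textbf{Remark 1: Comparison.}} A perturbation argument in the
manner of \cite{SS,KYF} would first obtain $M^\top PM\le P-Q$ by a Schur
complement and then expand $(Me+\delta)^\top P(Me+\delta)$. It would bound the
cross term by the Cauchy--Schwarz inequality for the inner product defined by
$P$, use the Lyapunov inequality a second time to remove $M$, and bound
$\delta^\top P\delta$ separately. Alternatively, it would apply the triangle
inequality to $(e^\top Pe)^{1/2}$ and estimate a difference of square roots.
None of these steps occurs above, because $M$ disappears in the first line.
We claim no better stability margin: the square root argument allows the
somewhat larger range $\gamma<1-\sqrt{1-q/\Psi}$.

\medskip
\noindent\emph{\textbf{Remark 2: Local and Uncertain Nonlinearities.}} Suppose
that $\mathcal D$ contains the closed ball of radius $r$ about each $x_k$, and
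that $|e_0|\le r\sqrt\gamma$. If \eqref{rate} holds at time $k$, then
$|e_k|\le r$, so $\hat x_k\in\mathcal D$ and the next step of the proof is
valid. By induction the error is locally exponentially stable. Also, $F$ enters
only through \eqref{err}. Hence the same gain works if a nonlinearity is added
to $F$ in both \eqref{plant} and \eqref{obs}, provided the total Lipschitz
constant stays below $q/(2\Psi)$.

\section{Observer Convergence For Sampled-Data Systems With Euler Models}

Let $\dot x=Ax+f(x,u)$, $y=Cx$, where $f$ is continuous and is Lipschitz in $x$
with constant $\gamma_c>0$. The input is held constant over sampling intervals
of length $T$. Assume that $x(t)$ and $u(t)$ stay in compact sets independent
of $T$, so that $|\dot x|\le K$ for some constant $K$. The exact samples
$x_k=x(kT)$ satisfy \eqref{plant} with the Euler data $A_d=I+TA$, $C_d=C$,
$F=Tf$, $\gamma=T\gamma_c$, and
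\[
v_k=\int_{kT}^{(k+1)T}\big[A(x(t)-x_k)+f(x(t),u_k)-f(x_k,u_k)\big]\,dt.
\]
Thus $|v_k|\le bT^2$, where $b=K(|A|+\gamma_c)/2$.

Following Arcak and Ne\v{s}i\'c \cite{AN}, we call a family of observers
\emph{semiglobal practical in $T$} if there is a class-$\mathcal{KL}$ function
$\beta$, independent of $T$, with the following property. Given the compact
sets above and $D>d>0$, for all sufficiently small $T$ the bound $|e_0|\le D$
implies $|e_k|\le\beta(|e_0|,kT)+d$ for all $k$.

\medskip
\noindent\textbf{Theorem 2.} {\itshape In this setting, suppose that for each
small $T$ the LMIs \eqref{L1}--\eqref{L2} hold in case (b) with $q=T$. Let
$L=P^{-1}G$ and $\kappa=\lambda_{\max}(P)/\lambda_{\min}(P)$. Then
$\kappa<1/(3\gamma_cT)$ and
\begin{equation}
|e_k|^2\le2\kappa\Big[\exp(-\gamma_ckT/2)\,|e_0|^2+4b^2T^2/\gamma_c^2\Big].
\label{euler}
\end{equation}
In particular, $\limsup_k|e_k|=O(\sqrt T)$. If $\kappa$ stays bounded as
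$T\to0$, the observers are semiglobal practical in $T$.}

\medskip
\noindent\textbf{Proof:} Let $p=\lambda_{\max}(P)$. In case (b) we have
$\gamma\Psi<T/3$, so $T<\lambda_{\min}(P)\le p<\Psi<1/(3\gamma_c)$. This bounds
$\kappa$. It also shows that $U(e)=e^\top(P-\frac T2I)e$ lies between
$\frac12\lambda_{\min}(P)|e|^2$ and $p|e|^2$. Using $Q\ge TI$,
$\gamma\Psi<T/3$ and $2e_+^\top Pv\le\frac T6|e_+|^2+6p^2b^2T^3$ in
\eqref{key}, we get
\[
U(e_+)\le U(e)-\tfrac T6|e|^2+6p^2b^2T^3
\le\big(1-\tfrac{T}{6p}\big)U(e)+6p^2b^2T^3.
\]
Iteration gives $U(e_k)\le p\exp(-kT/(6p))|e_0|^2+36p^3b^2T^2$. Since
$p<1/(3\gamma_c)$, this implies \eqref{euler}. If $\kappa\le\kappa_0$, take
$\beta(s,t)=\sqrt{2\kappa_0}\,s\exp(-\gamma_ct/4)$. $\triangle$

\medskip
\noindent\emph{\textbf{Remark 3: Uniformity in $T$.}} Theorem 3 of \cite{AM}
has no hypothesis on $\kappa$, although its proof uses $\lambda_{\min}(P)s^2$
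and $\lambda_{\max}(P)s^2$ as comparison functions, and these must not depend
on $T$. For arbitrary feasible points some such hypothesis is needed. Take
$A=0$, $f=0$, $C=I_2$, $\gamma_c=1/10$, $0<T<1$, $Q=TI$, $\xi=10/T$ and
\[
P=\begin{bmatrix}2T&0\\0&3\end{bmatrix},\qquad
M=I-L=\begin{bmatrix}0&T^{-1/2}\\0&0\end{bmatrix}.
\]
Then $P-Q-M^\top PM=\operatorname{diag}(T,1-T)>0$ and $\Psi_1,\Psi_2>3$, so the
LMIs hold for small $\varepsilon$ in both cases (a) and (b). Yet
$e_0=(0,1)^\top$ gives $|e_1|=T^{-1/2}$, which no fixed $\beta$ can bound. The
example also shows that the estimate $|M|^2\le1+\bar q/\lambda_{\max}(P)$, used
in the original proof of the main theorem \cite[(24)]{AM}, does not follow from
the LMIs.

\section{$H_\infty$ Performance of the Observer}

Now let $v_k=B_dw_k$ with $w\in\ell_2$, and let $z_k=He_k$. One more LMI,
evaluated at one more vector, bounds the gain from $w$ to $z$.

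\medskip
\noindent\textbf{Theorem 3.} {\itshape Suppose that $\varepsilon>0$,
$P=P^\top>0$, $G$, $\Psi$ and $\zeta$ satisfy \eqref{L1}, \eqref{L2} and
\begin{equation}
\begin{bmatrix}
H^\top H-Q+2\gamma\Psi I&PB_d\\ B_d^\top P&-\zeta I
\end{bmatrix}<0.\label{L3}
\end{equation}
With $L=P^{-1}G$, the error is globally exponentially stable when $w=0$, and
\[
\sum_{k\ge1}|z_k|^2\le\Psi|e_0|^2+\zeta\sum_{k\ge0}|w_k|^2 .
\]
In particular, $\|z\|_{\ell_2}\le\sqrt\zeta\,\|w\|_{\ell_2}$ when $e_0=0$.}

\medskip
\noindent\textbf{Proof:} The upper left block gives $2\gamma\Psi<q$, so
Theorem 1 applies. Evaluate \eqref{L3} at $(e_+,w_k)$ and add the result to
\eqref{key}. This gives $V(e_+)+|He_+|^2\le V(e)+\zeta|w_k|^2$. Now sum over
$k$. $\triangle$

\medskip
The constraints are jointly affine in $(\varepsilon,P,G,\Psi,\zeta)$, so
$\zeta$ can be optimized by an LMI solver. Theorem 4 of \cite{AM} asserts
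stability and the gain $\sqrt\zeta$ for $\Psi=\Psi_1$, with \eqref{L3} replaced
by
\begin{equation}
\begin{bmatrix}\Lambda&cI\\ \star&B_d^\top PB_d-\zeta I\end{bmatrix}<0,
\qquad
\begin{aligned}
\Lambda&=H^\top H-Q+\gamma(3\Psi+\bar q)I,\\
c&=(\gamma+1)\Psi+\bar q/2.
\end{aligned}\label{old}
\end{equation}
That statement is true, but only because its hypothesis is never met.

\medskip
\noindent\textbf{Theorem 4.} {\itshape If $\Psi=\Psi_1$, then \eqref{old} is
infeasible for every $Q>0$, $\gamma>0$ and $H$.}

\medskip
\noindent\textbf{Proof:} The inequality $\Lambda<0$ requires
$\gamma(3\Psi_1+\bar q)<q$. Since $\Psi_1>0$ and $\bar q\ge q$, this forces
$\gamma<1$. But then
\[
\gamma(3\Psi_1+\bar q)>\gamma\big((\gamma+2)\Psi_1+\bar q\big)
=\sqrt{\gamma^2\bar q^{\,2}+q^2}>q,
\]
a contradiction. $\triangle$

\medskip
\noindent\emph{\textbf{Remark 4: The Direct Repair.}} One might instead leave
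$\Psi$ free in \eqref{old} and replace $cI$ by $cB_d$, as the derivation in
\cite{AM} suggests. When $\Lambda$ is a multiple of $I$, Theorem 3 contains the
resulting statement. Indeed, $\Lambda<0$ and $|Pe|\le c|e|$, so the form of
\eqref{L3} at $(e,w)$ is at most the repaired form at $(Pe/c,w)$.

For general $\Lambda$ the repaired statement is false. Let $F=0$, $L=0$,
$Q=I$, $a=(2,1)^\top$ and
\[
A_d=0.24\begin{bmatrix}1\\2\end{bmatrix}a^\top,\quad
B_d=\begin{bmatrix}1\\0\end{bmatrix},\quad
H=\begin{bmatrix}0&0.99\end{bmatrix},\quad
P=1.1I+4.1aa^\top,
\]
with $\Psi=21.7$ and $\zeta=23^2$. Then $A_d^\top PA_d\le4.1aa^\top$ and
$\lambda_{\max}(P)=21.6$, so \eqref{L1}--\eqref{L2} hold for small
$\varepsilon$. At $\gamma=0$ we have $\Lambda=-\operatorname{diag}(1,0.0199)$
and $B_d^\top PB_d+c^2=510.34<\zeta$. The repaired LMI therefore holds for
small $\gamma>0$. However, the gain at zero frequency is
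$H(I-A_d)^{-1}B_d=H(I+25A_d)B_d=23.76>23$.

\medskip
\noindent\emph{\textbf{Example:}} The hypotheses of Theorem 3 can be satisfied,
and its bound can be asymptotically exact. Take the scalar system
$A_d=C_d=B_d=H=1$ with $L=1-m$, where $0\le m<1$ and $s:=1-m^2-2\gamma>0$. Put
$P=2/s$, and let $Q\uparrow(1-m^2)P$ and $\Psi\downarrow P$. Then
\eqref{L1}--\eqref{L2} hold for small $\varepsilon$, and the upper left entry
of \eqref{L3} tends to $-1$. So every gain bound $\sqrt\zeta>2/s$ is certified.
For $F(x)=\gamma x$ the true gain is $1/(1-m-\gamma)$, while
$s=2(1-m-\gamma)-(1-m)^2$. Under the Euler scaling $m=1-\ell T$,
$\gamma=\gamma_cT$, with $\ell>\gamma_c$, the ratio of $2/s$ to the true gain
tends to $1$ as $T\to0$.

\section{Conclusion}

The main theorem of \cite{AM}, and its version with an optimized Lipschitz
constant, follow from inequality \eqref{key}, which is the sum of the two
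design LMIs evaluated at suitable vectors. The same inequality controls
discretization errors and disturbances. It gives semiglobal practical
convergence for Euler models when the condition number of $P$ stays bounded,
and an $H_\infty$ bound under the LMI \eqref{L3}.

\end{document}
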